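# One Probabilistic Temporal Logic Constraint Makes Exact Discounted Synthesis in Turn-Based Stochastic Games Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study turn-based stochastic games in which a controller must, against every environment, satisfy one ω-regular specification with probability at least $\lambda$ and earn an expected discounted reward of at least $\nu$. The game is finite and known, all numbers are rational, and strategies may use randomization and history. For every fixed specification, $\lambda$ and discount factor in $(0,1)$, we prove that the existence of such a controller is decidable if and only if $\lambda\in\{0,1\}$ or the specification depends only on a bounded prefix of the play. In all other cases, which include plain reachability and safety, it is undecidable on one fixed game with the reward function as the only input. The same classification holds for finite-memory controllers with deterministic memory updates. The construction also shows that two discounted objectives are undecidable whenever their discount factors differ, whereas they are known to be decidable when the factors agree.

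## 1 Introduction

A control task often has two independent parts: a rule, written in linear temporal logic (LTL), and a preference, written as a discounted reward. Wen and Topcu [2016] combined the two in turn-based stochastic games. For rules recognized by deterministic Büchi automata, they showed how to learn a near-optimal strategy that obeys the rule with probability one.

Probability one is often out of reach, since a single unreliable actuator can rule it out. A designer then asks for the best reward subject to obeying the rule with probability at least, say, $0.99$. The first question about this problem, before any question of learning, is whether it can be solved when the game is known.

There are good reasons to expect so. Each objective alone is decidable. Brenguier and Forejt [2016] proved decidability for two discounted objectives with a common discount factor, and for two reachability objectives with absorbing targets in stopping games.

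We show that *one objective of each kind* is undecidable, and we determine exactly when. Fix an ω-regular specification, a rational probability threshold $\lambda$ and a rational discount factor in $(0,1)$. Exact synthesis is decidable if $\lambda\in\{0,1\}$ or the specification is settled within a bounded number of steps. Otherwise it is undecidable, for general and for finite-memory strategies (Theorem 1). For specifications with an unbounded horizon, the almost-sure constraint of Wen and Topcu is therefore the only nontrivial threshold that permits exact synthesis. We also show that the theorem of Brenguier and Forejt fails for every pair of distinct rational discount factors (Theorem 2). These results concern exact reward thresholds. The optimal reward can still be approximated (Lemma 7).

The cause is that the reward loses weight over time relative to the specification. One step of the game therefore relates points of the Pareto curves that have different slopes. We use this to write the successive configurations of a counter machine along a geometric sequence of slopes. Two environment states then make the achievability of a single rational point depend on the whole sequence.

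**Related work** Chen *et al.* [2013] gave Bellman equations for the Pareto sets of multi-objective stochastic games. They proved undecidability for *deterministic* strategies and PSPACE-hardness for randomized ones. Decidability for randomized strategies and arbitrarily many objectives is listed as open by Graf *et al.* [2026]. Ashok *et al.* [2020] approximate the Pareto sets of reachability objectives. The closest work is [Brenguier and Forejt, 2016], whose algorithm rests on the Pareto curves having finitely many vertices. Multiple discount factors in one-player models are studied in [Feinberg and Shwartz, 1995; Chatterjee *et al.*, 2013].

Two ingredients of our proof come from earlier work. Lemma 1 adapts the equations and the promise-keeping strategies of Chen *et al.* [2013]. Running a program over max and plus inside value iteration is an idea of Balaji *et al.* [2019], who used it to prove EXPTIME-hardness at a finite horizon. The new steps are to embed an unbounded computation in planar Pareto curves and to test it with one threshold. The bounded-prefix specifications in our classification are the *finitary* ones, which also delimit PAC learnability of LTL objectives [Yang *et al.*, 2022].

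## 2 Preliminaries

A *turn-based labeled stochastic game* has a finite state set $S$, partitioned into system and environment states, and an initial state $s_0$. Each state has a finite nonempty set of actions. Action $a$ at $s$ leads to $s'$ with probability $T(s,a)(s')$ and gives a reward $\mathcal R(s,a,s')\in[0,R_{\max}]$. Each state has a label $L(s)\in2^{AP}$.

A *strategy* maps each history of states and actions that ends in one of its player's states to a distribution over actions. It has *finite memory* if this distribution depends only on the current state and on the state of a deterministic finite automaton that reads the history. We write $\sigma$ for system strategies and $\tau$ for environment strategies.

**The Probabilistic Constraint** A specification is an ω-regular language $\varphi$ over $2^{AP}$, for example one defined by an LTL formula. It is *finitary* if, for some $H$, membership depends only on the first $H$ letters. Neither $\Diamond\mathit{goal}$ nor $\Box\mathit{safe}$ is finitary. Put
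$$\mathrm{Sat}(\sigma)=\inf_\tau\Pr\nolimits^{\sigma,\tau}\big[L(s_0)L(s_1)\cdots\in\varphi\big].$$
Every such $\varphi$ has a deterministic parity automaton, whose product with the game is a stochastic parity game. In a stochastic parity game with rational probabilities, the optimal worst-case winning probabilities $\mathrm{win}(s)$ are rational and computable, and a computable pure memoryless strategy attains them [Chatterjee *et al.*, 2004].

**The Discounted-Sum Objective** For $\gamma\in(0,1)$, put
$$V(\sigma)=\inf_\tau\mathbb E^{\sigma,\tau}\sum_{t\ge0}\gamma^t\,\mathcal R(s_t,a_t,s_{t+1}).$$
For rational data and no constraint, the optimal state and action values $V^*,Q^*$ are rational and computable, and both players have pure memoryless optimal strategies [Filar and Vrieze, 1996].

## 3 Problem Formulation

We give the algorithm everything that a learner could hope to find out.

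**Assumption 1.** *The game is fully observable and known exactly. All probabilities, rewards, thresholds and discount factors are rational.*

Let $\mathrm{Val}=\sup\{V(\sigma):\mathrm{Sat}(\sigma)\ge\lambda\}$, with $\sup\emptyset=-\infty$.

**Problem 1.** *Fix $\varphi$, $\lambda\in[0,1]$ and $\gamma\in(0,1)$. Given a game and a threshold $\nu$ satisfying Assumption 1, decide:*

- *(Q1) Is there a strategy $\sigma$ with $\mathrm{Sat}(\sigma)\ge\lambda$ and $V(\sigma)\ge\nu$?*
- *(Q2) Is there such a strategy with finite memory?*
- *(Q3) Is $\mathrm{Val}\ge\nu$?*

## 4 Main Approach

We first work with an auxiliary game that has two rational discount factors $1>\beta_1>\beta_2>0$. Let $\rho=\beta_2/\beta_1$. For Problem 1 we will take $\beta_1=1/2$ and $\beta_2=\gamma/2$.

**Exit Games** An *exit game* has finitely many inner states and exits. Each inner state belongs to one player and has one or two actions. Each exit carries a vector in a box $B=[-M,M]^2$. Reaching an exit with vector $(\alpha,\alpha')$ at step $t$ ends the play with payoff $(\beta_1^t\alpha,\beta_2^t\alpha')$. An infinite play has payoff $(0,0)$.

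The *guarantee* of $\sigma$ is the coordinatewise infimum over $\tau$ of the expected payoff. A vector is *achievable* from a state if some strategy's guarantee from that state dominates it.

We identify $(\alpha,\alpha')$ with the *line* $x\mapsto\alpha x+\alpha'$ on $[0,\infty)$. The coordinatewise order on vectors is then the pointwise order on lines. Discounting by one step is the restriction to lines of the operator
$$(Zf)(x)=\beta_2f(x/\rho).$$

Let $\mathcal F$ be the set of convex functions $f_K=\max_{z\in K}z$, where $K\subseteq B$ is nonempty, compact and convex. Separating a point from the closed convex set $K-\mathbb R_{\ge0}^2$ shows that, for every line $z$,
$$z\le f_K\iff z\le z'\text{ for some }z'\in K.\tag{1}$$
Let $f\wedge g$ be the supremum of the lines that lie below both $f$ and $g$. The class $\mathcal F$ is closed under $Z$, convex combinations, $\max$ and $\wedge$. On sets, these operations are coordinatewise scaling, Minkowski combination, the convex hull of the union, and the convex hull of the coordinatewise minima of pairs.

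For a family $f=(f_v)$ in $\mathcal F$ indexed by the inner states, define
$$(\Phi f)_v=\mathop{\mathrm{op}}_a\ Z\Big(\sum_uT(v,a)(u)\,f_u\Big).$$
Here op is $\max$ at system states and $\wedge$ at environment states. For an exit $u$, the function $f_u$ is the line that $u$ carries. Write $f^N=\Phi^N(0)$.

**Lemma 1.** *The operator $\Phi$ has a unique fixed point $F$, and $f^N\to F$ pointwise. Moreover:*

- *(a) If $f\le\Phi f$, then $f\le F$.*
- *(b) A line $z$ is achievable from $v$ if and only if $z\le F_v$.*
- *(c) If $z$ is achievable from $v$ with finite memory, then $z\le f_v$ for some family $f\le\Phi f$ in which every function is a maximum of finitely many lines.*
- *(d) Suppose a memoryless strategy achieves $0$ from every inner state. Then every line $z\le f^N_v$ is achievable from $v$ with finite memory.*

*Proof.* Give $\mathcal F$ the metric $\sup_x|f(x)-g(x)|/(1+x)$. It is compact by the Blaschke selection theorem. Convex combinations, $\max$ and $\wedge$ are monotone and commute with adding one line to all arguments. Also $Z(1+x)\le\beta_1(1+x)$. Hence $\Phi$ is a monotone $\beta_1$-contraction. This gives the fixed point, convergence from every initial family, and (a).

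Fix a strategy $\sigma$ from $v$. For a history $h$, let $z_h$ be the guarantee of the continuation of $\sigma$ after $h$. If $h$ ends in an inner state $u$, put $y_a=Z\sum_{u'}T(u,a)(u')z_{hau'}$. Then $z_h$ is a convex combination of the $y_a$ if $u$ is a system state, and their coordinatewise minimum otherwise. Let $f_u$ be the supremum of the line $(-M,-M)$ and all $z_h$ with $h$ ending in $u$. It follows that $f\le\Phi f$, so $f\le F$. This proves "only if" in (b). If $\sigma$ has finite memory, there are finitely many distinct $z_h$, which proves (c).

Conversely, let $z\le(\Phi f)_v$. By (1), there are lines $z_{a,u}\in B$ with $z_{a,u}\le f_u$ such that the lines $y_a=Z\sum_uT(v,a)(u)z_{a,u}$ have the following property. If $v$ is a system state, a convex combination of them dominates $z$. If $v$ is an environment state, each of them does. Regard $z$ as a promise. The system draws its action according to that convex combination, and after the move $(a,u)$ it adopts the promise $z_{a,u}$.

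With $f=F$ this can be repeated forever. Let $z^{(t)}$ be the promise at step $t$. Against every $\tau$, each coordinate of $Z^tz^{(t)}$, stopped at the exit, is a bounded submartingale whose limit is at most the payoff. This proves "if" in (b). For (d), use $f^{N-1},\dots,f^0$ in turn. If no exit is reached within $N$ steps, the remaining promise is at most $0$, and the system switches to the memoryless strategy. ∎

**A Reference Curve** We read functions at the points $x_k=\rho^k$, $k\in\mathbb Z$, using the normalization
$$[f]_k=f(x_k)/\beta_2^k,\qquad\text{so that}\qquad[Zf]_{k+1}=[f]_k.$$
Let $\mu=(1-\beta_2)/(1-\rho)$. Since $\beta_2<\rho$, we have $\mu>1$. Fix a rational $\kappa$ with $\mu<\kappa<\mu/\beta_1$, and define
$$p_0(x)=1+\mu(x-1),\qquad t_0(x)=1+\kappa(x-1),$$
$$p_k=Z^kp_0,\qquad t_k=Z^kt_0,\qquad P=\sup_{k\ge0}p_k.$$

The line $p_k$ has slope $\mu\beta_1^k$ and joins $(x_{k+1},\beta_2^{k+1})$ to $(x_k,\beta_2^k)$. So $P$ interpolates these points, equals $p_0$ on $[\rho,\infty)$, and vanishes only at $0$. We have $ZP\le P$ and
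$$[P]_k=1\quad(k\ge0),\qquad[P]_{-1}=1-(1-\beta_1)(1-\beta_2).$$
For $k\ge1$, the line $t_k$ has slope $\kappa\beta_1^k$, lies below $P$, and touches it at $x_k$.

Choose a rational $\delta>0$ with
$$\delta<\mu-1,\qquad[P]_{-1}\le1-2\delta,\qquad p_0+\delta\le2P.\tag{2}$$
The last condition can be met because $2P-p_0$ is continuous, positive on $[0,\infty)$, and tends to infinity. Next choose a rational $\eta>0$ with
$$2\eta\le\delta,\qquad\mu+\frac{4\eta}{\beta_1(1-\rho)}\le\kappa\le\frac{(1-2\eta)\mu}{\beta_1}.\tag{3}$$
Finally, every sufficiently large integer $m$ satisfies
$$p_0(\rho^m)+\delta<0,\qquad t_0(\rho^{m-1})<0.\tag{4}$$

Call a convex function $g$ *small* if $0\le g\le2P$. In general $\wedge$ is not a pointwise minimum. The next lemma shows that mixing in $P$ fixes a supporting slope at $x_k$, which will make $\wedge$ act pointwise there.

**Lemma 2.** *Let $k\ge1$ and $b\in[1-2\eta,1]$. Let $P'$ be convex with $\max(p_{k-1},p_k)\le P'\le P$, and let $g,g'$ be small. Then $h=bP'+\eta g+\eta g'$ has a supporting line of slope $\kappa\beta_1^k$ at $x_k$. In particular, $[h]_k\ge1$ implies $t_k\le h$.*

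*Proof.* Let $\xi\beta_1^k$ be a subgradient of $g+g'$ at $x_k$. Since $g+g'$ is nonnegative and vanishes at $0$, we have $\xi\ge0$. Comparing with the value at $x_{k-1}$ gives
$$\xi\beta_1^k\le\frac{4\beta_2^{k-1}}{x_{k-1}-x_k}=\frac{4\beta_1^{k-1}}{1-\rho}.$$
Both $p_k$ and $p_{k-1}$ support $P'$ at $x_k$. So every number in $\beta_1^k\,[\,b\mu+\eta\xi,\ b\mu/\beta_1+\eta\xi\,]$ is a subgradient of $h$ at $x_k$. By (3), this interval contains $\kappa\beta_1^k$. ∎

The following gadget produces the curves we need. For a line $z$ and an integer $q\ge1$, a *waiting cycle* is a deterministic cycle of $q$ system states. Its first state has a second action, which leads to an exit carrying $Z^{-1}z$. By induction on $N$, at the first state,
$$f^N=\max\big(\{0\}\cup\{Z^{nq}z:0\le nq<N\}\big),\qquad F=\sup_{n\ge0}Z^{nq}z.\tag{5}$$

Let $\mathsf P$ be the waiting cycle with $z=2p_0$ and $q=1$, so that $F_{\mathsf P}=2P$. For $N>k\ge1$, the function $f^N_{\mathsf P}/2$ can serve as $P'$ in Lemma 2.

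Write $\mathrm{mix}(b;u,u')$ for the action that moves to $\mathsf P$ with probability $b/2$, to each of $u$ and $u'$ with probability $\eta$, and otherwise to an exit carrying $0$. For $b\in[0,1]$ this is a distribution, since $\eta\le1/4$.

**Running a Machine along the Curve** There is a fixed deterministic two-counter machine $\mathcal M$ for which the set of $e\in\mathbb N$ such that $\mathcal M$ halts from the counter values $(e,0)$ is $\Sigma^0_1$-complete [Minsky, 1967]. Each nonhalting state either increments a counter, or tests a counter for zero and decrements it if it is positive. We let the halting state loop.

We express one step of $\mathcal M$ as a fixed program on integer registers. A *literal* is a register or its negative. An instruction assigns to one register the value
$$\mathrm{op}(\ell_1+\ell_2,\ \ell_3+\ell_4),\qquad\mathrm{op}\in\{\max,\min\},\tag{6}$$
where the $\ell_i$ are literals. The registers hold the constants $0$ and $1$, a constant sign $\iota\in\{-1,+1\}$, the counters $c_1,c_2$, an indicator $d_q$ for each control state $q$, an output $o$, and intermediate results.

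The zero test for counter $j$ is $\max(1-c_j,0)$. If $q$ tests counter $j$, the minimum of this value and $d_q$ indicates whether the zero transition of $q$ fires. Subtracting that indicator from $d_q$ gives the indicator of the other transition. The new $d_q$ and $c_j$ are sums and differences of transition indicators and old counters. The program ends by computing
$$o:=\max\big(\min(\iota,d_{\mathrm{halt}}),\,-d_{\mathrm{halt}}\big),$$
which equals $\iota\,d_{\mathrm{halt}}$. All these operations break into instructions of the form (6).

Pad the program with idle instructions so that its length $m$ satisfies (4). Number the instructions $0,\dots,m-1$, with instructions $0$ and $1$ idle. Let $y^0$ be the initial register contents for $(e,\iota)$, with output and intermediate registers zero. Obtain $y^k$ from $y^{k-1}$ by instruction $k\bmod m$. Then $y^{nm}(o)=\iota$ if $\mathcal M$ halts within $n\ge1$ steps, and $y^{nm}(o)=0$ otherwise.

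Under each instruction, the new value of *every* literal has the form (6). For the negative of the assigned register, negate the four literals and exchange max and min. For an unchanged literal $\ell$, use $\max(\ell+0,\ell+0)$.

Create a state $\mathsf W_{j,\ell}$ for each instruction $j$ and literal $\ell$. It belongs to the system if the corresponding expression (6) uses max, and to the environment if it uses min. With $j-1$ taken modulo $m$, its actions are
$$\mathrm{mix}(1-2\eta;\mathsf W_{j-1,\ell_1},\mathsf W_{j-1,\ell_2})\quad\text{and}\quad\mathrm{mix}(1-2\eta;\mathsf W_{j-1,\ell_3},\mathsf W_{j-1,\ell_4}).$$
For $j=0$ these two actions coincide. We replace one of them by a move to an exit carrying
$$Z^{-1}\big(p_0+\zeta\,y^0(\ell)\big),\qquad\zeta=\delta/(e+1).\tag{7}$$
Note that $|\zeta y^0(\ell)|\le\delta$. The intercepts of the lines (7) are the only data in the construction that depend on $(e,\iota)$.

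**Lemma 3.** *All the functions $f^N_{\mathsf W_{j,\ell}}$ are small. For every $k\ge0$, all sufficiently large $N$, and every literal $\ell$,*
$$\big[f^N_{\mathsf W_{k\bmod m,\,\ell}}\big]_k=1+\zeta\eta^k\,y^k(\ell).$$
*Consequently both statements also hold for $F$.*

*Proof.* Smallness follows by induction on $N$. Before $Z$ is applied, a mix action gives a function between $0$ and $(1+2\eta)P$. Moreover $ZP\le P$, and the exit action gives a line below $2P$ by (2). Both $\max$ and $\wedge$ preserve the bounds.

We prove the identity by induction on $k$. For $k=0$, the exit action contributes $1+\zeta y^0(\ell)\ge1-\delta$ at index $0$. The mix action contributes at most $(1+2\eta)[P]_{-1}\le1-\delta$. Their maximum is as claimed.

Suppose the identity holds for $k$, and take $N>k$ large. Consider a state of layer $(k+1)\bmod m$. Its first mix action contributes $Zh$ to $f^{N+1}$, where
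$$[h]_k=1+\zeta\eta^{k+1}\big(y^k(\ell_1)+y^k(\ell_2)\big).$$
A second mix action contributes $Zh'$, with $\ell_3,\ell_4$ in place of $\ell_1,\ell_2$.

At a system state the maximum is pointwise, which gives the identity for $k+1$. In layer $0$ the exit action does not interfere, since its contribution is negative at $x_{k+1}\le\rho^m$ by (4).

At an environment state we have $k\ge1$, because instruction $1$ is idle. By Lemma 2, $h$ and $h'$ have parallel supporting lines at $x_k$. The lower of these lies below both functions, so $[h\wedge h']_k=\min([h]_k,[h']_k)$. Since $Zh\wedge Zh'=Z(h\wedge h')$, the identity follows. ∎

Let $\mathsf O=\mathsf W_{0,o}$, and put $\omega_n=[F_{\mathsf O}]_{nm}-1$ for $n\ge1$. By Lemma 3,
$$\omega_n=\begin{cases}\iota\,\zeta\eta^{nm}&\text{if }\mathcal M\text{ halts within }n\text{ steps},\\0&\text{otherwise.}\end{cases}\tag{8}$$

**Testing All Steps with One Threshold** So far, information moves from index $k$ to index $k+1$. We now carry it back from arbitrarily large indices.

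For $n\ge1$ put
$$z_n=t_{nm+1},\qquad G_n=\sup\{z_{n'}:n'\ge1,\ n'\equiv n\bmod2\}.$$
There are only two functions $G_n$, and both are small. Let $\theta=t_{m+1}(1)\in(0,1]$. Then $[z_{n+1}]_{nm}=\theta$ for all $n\ge1$. We claim that
$$G_{n+1}=z_{n+1}\quad\text{on a neighborhood of }x_{nm}.\tag{9}$$
The line $z_{n+1}$ touches $P$ at $x_{(n+1)m+1}<x_{nm}$ and is positive to the right of that point. There it dominates every $z_{n'}$ with $n'>n+1$, since those lines lie below $P$ and have smaller slopes. The finitely many lines $z_{n'}$ with $n'\le n-1$ are negative near $x_{nm}$ by (4). This proves (9).

Add two waiting cycles of length $2m$, for the lines $t_m$ and $t_{2m}$, with first states $\mathsf C_1$ and $\mathsf C_2$. Add two environment states $\mathsf D_1,\mathsf D_2$. Subscripts of $\mathsf C$ and $\mathsf D$ are read modulo $2$, so (5) gives $ZF_{\mathsf C_n}=G_n$. Put $b=1-\eta(1+\theta)$. The state $\mathsf D_n$ has two actions:

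- *stop*, which moves to $\mathsf C_n$;
- *continue*, which is $\mathrm{mix}(b;\mathsf D_{n+1},\mathsf O)$.

This completes the exit game. All exit lines have nonnegative slope, and $M$ can be chosen independently of $(e,\iota)$. The stop action ensures that $F_{\mathsf D_n}\le G_n$.

**Lemma 4.** *Suppose $\omega_n\le0$ for all $n$. Let $f\le\Phi f$ and $z_1\le f_{\mathsf D_1}$. Then $\omega_n=0$ and $z_n\le f_{\mathsf D_n}$ for all $n\ge1$. Moreover, $f_{\mathsf D_1}$ is not a maximum of finitely many lines.*

*Proof.* By Lemma 1(a), $f\le F$. Suppose $z_n\le f_{\mathsf D_n}$. The continue action gives
$$z_n\le Z\big(bP+\eta f_{\mathsf D_{n+1}}+\eta F_{\mathsf O}\big).$$
At index $nm+1$ this reads $1\le b+\eta[f_{\mathsf D_{n+1}}]_{nm}+\eta(1+\omega_n)$, that is,
$$[f_{\mathsf D_{n+1}}]_{nm}\ge\theta-\omega_n.$$
On the other hand, $f_{\mathsf D_{n+1}}\le z_{n+1}$ near $x_{nm}$ by (9), and $[z_{n+1}]_{nm}=\theta$. Hence $\omega_n=0$, and the convex function $f_{\mathsf D_{n+1}}-z_{n+1}$ has a local maximum of value $0$ at the interior point $x_{nm}$. Its subgradient there must be zero, so it is nonnegative everywhere. Thus $z_{n+1}\le f_{\mathsf D_{n+1}}$, which completes the induction.

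For each odd $n\ge3$ we now have $z_n\le f_{\mathsf D_1}\le G_n$. By (9), $f_{\mathsf D_1}$ agrees with $z_n$ on an interval. These lines have distinct slopes, so finitely many lines do not suffice. ∎

**Lemma 5.** *Suppose $\omega_n\ge0$ for all $n$. Then $F_{\mathsf D_n}=G_n$. If in addition some $\omega_{n^*}$ is positive, then $z_1\le f^N_{\mathsf D_1}$ for all large $N$.*

*Proof.* Let $h_n=bP+\eta G_{n+1}+\eta F_{\mathsf O}$. This function depends only on the parity of $n$. We have $[h_n]_{nm}=1+\eta\omega_n\ge1$, so Lemma 2 gives $z_n\le Zh_n$. Taking the supremum over each parity class gives $G_n\le Zh_n$, and hence $G_n\wedge Zh_n=G_n$.

No other state leads to $\mathsf D_1$ or $\mathsf D_2$. Replacing those two components of $F$ by $G_1,G_2$ therefore gives a fixed point of $\Phi$. By uniqueness, $F_{\mathsf D_n}=G_n$.

For the second claim, we show by downward induction on $n=n^*,\dots,1$ that $z_n\le f^N_{\mathsf D_n}$ for all large $N$. Put
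$$h_n^N=\tfrac b2f^N_{\mathsf P}+\eta f^N_{\mathsf D_{n+1}}+\eta f^N_{\mathsf O}.$$
The two functions with coefficient $\eta$ are small. For $\mathsf O$ this is Lemma 3. For $\mathsf D_{n+1}$, the iterates are nonnegative and bounded by $G_{n+1}$.

If $n=n^*$, then $[h^N_n]_{nm}\to1+\eta\omega_n>1$. If $n<n^*$, the induction hypothesis, Lemma 3 and (5) give, for large $N$,
$$[h^N_n]_{nm}\ge b+\eta\theta+\eta(1+\omega_n)\ge1.$$
In both cases Lemma 2 gives $t_{nm}\le h_n^N$ for large $N$. By (5), also $t_{nm}\le f^N_{\mathsf C_n}$ for large $N$. So $z_n=Zt_{nm}$ lies below the contributions of both actions, and $z_n\le f^{N+1}_{\mathsf D_n}$. ∎

**Lemma 6.** *Start the exit game at $\mathsf D_1$.*

- *(a) If $\iota=-1$, then $z_1$ is achievable if and only if $\mathcal M$ does not halt on $e$.*
- *(b) If $\iota=+1$, then $z_1$ is achievable. It is achievable with finite memory if and only if $\mathcal M$ halts on $e$.*

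*Proof.* Suppose $\mathcal M$ does not halt. By (8), all $\omega_n$ vanish. Lemmas 5 and 1(b) show that $z_1$ is achievable. Lemmas 4 and 1(c) show that finite memory does not suffice.

Suppose $\mathcal M$ halts and $\iota=-1$. Then all $\omega_n\le0$, and some are negative. Lemma 4 with $f=F$ shows that $z_1\not\le F_{\mathsf D_1}$, so $z_1$ is not achievable.

Suppose $\mathcal M$ halts and $\iota=+1$. Lemma 5 gives $z_1\le f^N_{\mathsf D_1}$ for some $N$. The memoryless strategy that declines the exit actions in the waiting cycles and in layer $0$ has payoff $0$ on every play. So Lemma 1(d) applies. ∎

**What Remains Computable** We return to labeled games. The next two lemmas use standard arguments and supply the positive side of the classification. Unless stated otherwise, we work in the product with a deterministic parity automaton for $\varphi$.

**Lemma 7.** *It is decidable whether some strategy has $\mathrm{Sat}(\sigma)\ge\lambda$. If one does, then for every $N$ one can compute a rational $v_N$ with*
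$$v_N\le\mathrm{Val}\le v_N+\gamma^NR_{\max}/(1-\gamma),$$
*and a finite-memory strategy with $\mathrm{Sat}(\sigma)\ge\lambda$ and $V(\sigma)\ge v_N$. In particular, (Q3) is in $\Pi^0_1$.*

*Proof.* The constraint is feasible exactly when $\lambda\le\mathrm{win}(s_0)$. Let $\mathrm{Sat}_N(\sigma)=\inf_\tau\mathbb E[\mathrm{win}(s_N)]$, and let $V_N(\sigma)$ be the worst-case expected discounted reward of the first $N$ steps. Then $\mathrm{Sat}\le\mathrm{Sat}_N$, with equality if $\sigma$ switches to an optimal parity strategy at step $N$. Also $0\le V-V_N\le\gamma^NR_{\max}/(1-\gamma)$. It therefore suffices to compute $v_N=\max\{V_N(\sigma):\mathrm{Sat}_N(\sigma)\ge\lambda\}$ and a maximizer.

Let $X_0(s)$ be the set of pairs dominated by $(\mathrm{win}(s),0)$. For each action, form the Minkowski combination
$$\sum_{s'}T(s,a)(s')\,\big\{(\alpha,\ \mathcal R(s,a,s')+\gamma\alpha'):(\alpha,\alpha')\in X_n(s')\big\}.$$
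Let $X_{n+1}(s)$ be the convex hull of the union of these sets at a system state, and their intersection at an environment state. These are computable rational polyhedra. By the two one-step arguments in Lemma 1, $X_N(s_0)$ is the set of pairs dominated by some $(\mathrm{Sat}_N(\sigma),V_N(\sigma))$. Linear programming yields $v_N$ and the promises that define a maximizer.

Finally, $\mathrm{Val}<\nu$ holds exactly when the constraint is infeasible or one of the computed upper bounds is below $\nu$. ∎

**Lemma 8.** *If $\lambda\in\{0,1\}$ or $\varphi$ is finitary, then (Q1)–(Q3) are decidable.*

*Proof.* For $\lambda=0$ the problem is an ordinary discounted game.

Suppose $\varphi$ depends only on the first $H$ letters. Run the backward induction of Lemma 7 on the tree of $H$-step histories. At a leaf with state $s$, start from $(1,V^*(s))$ if its history ensures $\varphi$, and from $(0,V^*(s))$ otherwise. The result is exactly the set of achievable pairs, and each of them is achieved with finite memory.

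Let $\lambda=1$, and assume $\mathrm{win}(s_0)=1$, since otherwise all answers are negative. As in [Wen and Topcu, 2016], restrict the game to the states with $\mathrm{win}=1$ and to the actions that surely remain among them. This removes no environment action at these states, and a feasible strategy never uses a removed action. Let $V^*,Q^*$ refer to the restricted game. Playing optimally for $N$ steps and then winning almost surely shows that $\mathrm{Val}=V^*(s_0)$, and that finite-memory strategies approach this value. Only (Q1) and (Q2) for $\nu=V^*(s_0)$ remain.

Call an action *tight* if $Q^*(s,a)=V^*(s)$. By telescoping, the expected return of any strategy pair in the restricted game is
$$V^*(s_0)+\mathbb E\sum_t\gamma^t\big(Q^*(s_t,a_t)-V^*(s_t)\big).\tag{10}$$
Delete the non-tight system actions, and redirect the non-tight environment actions to a winning sink. We claim that both answers are positive if the system wins this parity game almost surely, and that both are negative otherwise.

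Let $\sigma$ witness (Q1). As long as the environment has played only tight actions, $\sigma$ must do the same. Otherwise an environment that always plays tightly makes (10) smaller than $\nu$. So $\sigma$ wins the modified game almost surely.

Conversely, take a memoryless almost-sure winning strategy in the modified game. Let $g>0$ be a lower bound on $Q^*-V^*$ over the non-tight environment actions, and choose $N$ with $\gamma^NR_{\max}/(1-\gamma)^2\le g$. After the first such action, play optimally for $N$ steps and then win almost surely. In (10), the gain from that action covers all later losses. This finite-memory strategy witnesses (Q2), and hence (Q1). ∎

We can now state and prove the classification.

**Theorem 1.** *Fix an ω-regular specification $\varphi$, a rational $\lambda\in[0,1]$ and a rational $\gamma\in(0,1)$. If $\lambda\in\{0,1\}$ or $\varphi$ is finitary, then (Q1)–(Q3) are decidable. Otherwise all three are undecidable. More precisely, one can then fix $\nu$ and every component of the game except its reward function so that:*

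- *(Q1) is $\Pi^0_1$-hard;*
- *(Q2) is $\Sigma^0_1$-hard, even on inputs for which (Q1) has a positive answer;*
- *(Q3) is $\Pi^0_1$-complete.*

*Proof.* The decidable cases are Lemma 8. Let $0<\lambda<1$ and let $\varphi$ be non-finitary. Build the exit game with $\beta_1=1/2$ and $\beta_2=\gamma/2$, and write $z_1=(\alpha_*,\alpha'_*)$. Note that $0\le\alpha_*\le M$.

*Reachability.* Add absorbing states $\top$ and $\bot$, and modify the game as follows.

- Each action at an inner state leads to $\bot$ with probability $1/2$, and otherwise behaves as before.
- An exit carrying $(\alpha,\alpha')$ gets a single action. It leads to $\top$ with probability $\alpha/M$ and to $\bot$ otherwise, with reward $M+\alpha'\ge0$.
- A new initial state leads to $\mathsf D_1$ with probability $q=\min(\lambda,1-\lambda)$, to $\top$ with probability $\lambda-q\alpha_*/M$, and to $\bot$ otherwise.
- Every transition that does not start at an exit has reward $M$.

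Under all strategies, the play is absorbed almost surely. Strategies correspond to those of the exit game, and the correspondence preserves finite memory. A path from $\mathsf D_1$ that takes $t$ steps to reach an exit survives with probability $2^{-t}$. Therefore a strategy with guarantee $(\alpha,\alpha')$ in the exit game has
$$\inf_\tau\Pr[\Diamond\top]=\lambda+\frac{q(\alpha-\alpha_*)}M,\qquad V=\frac M{1-\gamma}+q\gamma\alpha'.$$
Set $\nu=M/(1-\gamma)+q\gamma\alpha'_*$. A strategy then meets both thresholds exactly when it achieves $z_1$. Since $(e,\iota)$ affects only intercepts of exit lines, it affects only rewards.

*The specification $\varphi$.* Take a deterministic parity automaton for $\varphi$. Call one of its states *open* if it accepts some word and rejects another. Predecessors of open states are open. If no cycle of open states were reachable, every run would leave the open states within a bounded number of steps, and $\varphi$ would be finitary. So there is a lasso of open states that starts at the initial state.

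Take the product of the game with the position on this lasso, advancing one position per step. Until absorption, label each state with the current letter of the lasso. At absorption the automaton is in an open state. Replace each copy of $\top$ by a finite deterministic lasso that spells an ultimately periodic word accepted from that state. Replace each copy of $\bot$ likewise, using a rejected word. Give the new transitions reward $M$.

Up to a null set, $\varphi$ now holds exactly when the former game reached $\top$. Returns are unchanged. The position on the lasso can be tracked with finite memory, so the answer to (Q2) is unchanged too.

*Conclusion.* Lemma 6(a) gives the claim for (Q1), and Lemma 6(b) gives the claim for (Q2). The set of achievable lines is closed by Lemma 1(b), so (Q3) and (Q1) have the same answer on these instances. Membership of (Q3) in $\Pi^0_1$ is Lemma 7. ∎

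**Theorem 2.** *Fix rational $\beta_1,\beta_2\in(0,1)$. Given a turn-based stochastic game with rational probabilities, two rational reward functions and two rational thresholds, ask whether one strategy meets both thresholds against every environment, with the $i$th expected reward discounted by $\beta_i$. This problem is decidable if and only if $\beta_1=\beta_2$.*

*Proof.* With equal factors, discounting amounts to stopping the game with a fixed probability at each step. The two-objective total-reward problem for stopping games is decidable [Brenguier and Forejt, 2016, Corollary 7].

Otherwise, assume $\beta_1>\beta_2$ and take the exit game above. Let each exit pay the two coordinates of its vector once and then move to an absorbing state with zero rewards. Lemma 6(a) gives undecidability for the thresholds $z_1$. Adding $M$ to all rewards and $M/(1-\beta_i)$ to the $i$th threshold makes the rewards nonnegative. ∎

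## 5 Example

Take $\gamma=1/2$, so that $\beta_1=\rho=1/2$, $\beta_2=1/4$ and $\mu=3/2$. The state $\mathsf P$ can be read as a robot that chooses when to make a costly attempt at its goal. Each step of delay halves the chance of success and divides the expected discounted cost by four.

The function $P$ interpolates the parabola $x^2$ at $1,\frac12,\frac14,\dots$. With $\kappa=2$, the lines $t_k$ are the tangents of the parabola at these points. Conditions (2)–(4) hold with $\delta=1/8$, $\eta=1/32$ and any $m\ge3$.

To see the test in isolation, take $m=3$ and replace the machine by a one-state waiting cycle $\mathsf O$ for the line $p_0$. Then $F_{\mathsf O}=P$, all $\omega_n$ vanish, and the proofs of Lemmas 4 and 5 apply unchanged. The resulting exit game has 16 inner states, with
$$\theta=\frac{31}{256},\qquad b=\frac{7905}{8192},\qquad z_n=\big(8^{-n},\,-\tfrac14\,64^{-n}\big).$$

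The vector $z_1=(1/8,-1/256)$ is achievable from $\mathsf D_1$, but not with finite memory. Each time the play passes from one $\mathsf D$ state to the other, the system has to replace its promise $z_n$ by $z_{n+1}$. In the full construction with $\iota=-1$, the $n$th replacement keeps the promise only if the machine is still running after $n$ steps.

## 6 Conclusion

We classified exact synthesis in turn-based stochastic games with rational data, one ω-regular constraint and one discounted reward. It is decidable when the probability threshold is $0$ or $1$ or the specification is finitary, and undecidable otherwise. Undecidability needs only two objectives, provided they weigh time differently. For a non-finitary specification and a threshold strictly between $0$ and $1$, no general algorithm can therefore settle exact reward thresholds, even with a perfect model. Any positive tolerance in the reward makes synthesis computable, with finite memory and with the constraint met exactly.
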